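\documentclass[11pt]{article}
\usepackage[scale=.72]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Block-Sparse Stable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belabbas gave a necessary condition and a sufficient condition for a zero pattern to allow a Hurwitz matrix. We close the gap between them for networks of $n$ agents whose states have a common dimension $d\ge 3n$, each link being a free $d\times d$ block. Such a network can be stabilized if and only if, in every strongly connected component with $m$ agents, disjoint cycles can cover exactly $k$ agents for each of $k=1,m-1,m$. A strongly connected network with this property realizes every monic real characteristic polynomial. The bound $3n$ cannot be lowered below $n-2$. We derive the criterion from a sufficient condition in which the dimension does not depend on the size of the network: $d\ge 3L$ is enough if the network can be grown from such a component of at most $L$ agents, remaining strongly connected, by adding disjoint cycles of total length at most $L$ at each step.
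\end{abstract}

{\small\noindent\emph{Keywords}: Structural stability; Network control; Pole placement; Hamiltonian decompositions; Spectrally arbitrary patterns}

\section{Introduction}

When each agent in a network observes only some of the others, the matrix of the linear dynamics $\dot x=Ax$ has prescribed zeros. Belabbas~\cite{B13} asked which interaction graphs allow $A$ to be Hurwitz. He gave two conditions on the vertex sets that can be covered by disjoint cycles. It is necessary that there be such a set of every cardinality, and it is sufficient that these sets can be chosen nested.

The gap between the two conditions has been closed for symmetric graphs by Kirkoryan and Belabbas~\cite{KB}. For directed graphs neither condition is exact; see Cavers~\cite{Cav} and Po\c{c}as, Ramos and Pequito~\cite{PRP}. The latter authors strengthen the necessary condition using Routh--Hurwitz tables, show that it is still not sufficient, and prove that testing the nested condition is NP-complete. Belabbas~\cite{B26} determines when each of the two conditions holds with probability tending to one for graphs sampled from a directed step-graphon, and they differ there too. An exact criterion is known when $A$ may vary in time~\cite{BBLZ}.

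In this paper $A$ is constant and the graph is directed, but each agent has a state of dimension $d$. The question is how much of the gap survives as $d$ grows. We show that a nested sequence may advance by up to $d/3$ vertices at a time, provided that it starts from a suitable subgraph, stays strongly connected, and grows by disjoint cycles (Theorem~\ref{th:jump}). Once $d$ is three times the number of agents, one step per component is enough and the gap disappears (Theorem~\ref{th:iff}). The only obstructions left are that, on each component, a Hurwitz matrix has $\det A\ne0$, $\tr A\neq0$ and $\tr A^{-1}\ne0$. We also show that the dimension must grow linearly for this to hold. We do not characterize the stable graphs for $d=1$, and we do not know the best constant in place of $3$.

The sufficient condition of~\cite{B13} rests on diagonal stabilization in the manner of Fisher and Fuller~\cite{FF}, which places one eigenvalue at a time. We instead assign the whole characteristic polynomial, by means of matrix pencils whose determinants depend affinely on a large block of entries. Using extra states for pole placement goes back to Brasch and Pearson~\cite{BP}. The difficulty here is that all agents have the same dimension, so the part to be controlled grows together with the controller. In one step we linearize at a degenerate point and then rescale, an idea from the work of Wang~\cite{Wang} and of Rosenthal, Schumacher and Willems~\cite{RSW} on output feedback. Replacing scalars by blocks is also known to simplify the question of whether a matrix space contains a nonsingular matrix, and blocks of linear size suffice there as well~\cite{DM}.

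Section~\ref{sec:prelim} fixes the notation and states the main results. Section~\ref{sec:pencils} constructs the pencils, and Section~\ref{sec:proofs} uses them to prove the results. Section~\ref{sec:lower} gives lower bounds on the dimension.

\section{Preliminaries and summary of results}\label{sec:prelim}

All graphs are directed and may have self-loops. Given a graph $G=(V,E)$, the \emph{sparse matrix space} $\Sigma_G$ consists of the real matrices $(a_{ij})_{i,j\in V}$ with $a_{ij}=0$ for $(i,j)\notin E$. We call $G$ \emph{stable} if $\Sigma_G$ contains a Hurwitz matrix, that is, one whose eigenvalues all have negative real part. Borrowing a term from~\cite{DJOD}, we call $G$ \emph{spectrally arbitrary} if every monic real polynomial of degree $|V|$ is the characteristic polynomial of a matrix in $\Sigma_G$. Spectrally arbitrary graphs are stable.

\subsection{Hamiltonian subgraphs and blow-ups}

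We use the vocabulary of~\cite{B13}. A \emph{sink} is a vertex with a self-loop. A \emph{Hamiltonian decomposition} of a graph is a set of disjoint cycles covering all its vertices, where a self-loop is a cycle of length one. We call a graph \emph{Hamiltonian} if it has such a decomposition, and we count the empty graph as Hamiltonian. A \emph{Hamiltonian $k$-subgraph} is a Hamiltonian subgraph with $k$ vertices. For a graph $G$ on $n$ vertices, Theorems 2 and 3 of~\cite{B13} read as follows.
\begin{itemize}
\item[(Nec)] If $G$ is stable, it has a Hamiltonian $k$-subgraph for every $k=1,\dots,n$.
\item[(Suf)] If there are such subgraphs with $G_1\subset G_2\subset\dots\subset G_n$, then $G$ is stable.
\end{itemize}

The \emph{blow-up} $G[d]$ has vertex set $V\times\{1,\dots,d\}$, with an edge from $(i,\alpha)$ to $(j,\beta)$ whenever $(i,j)\in E$. We say that $(i,\alpha)$ has \emph{type} $i$. The space $\Sigma_{G[d]}$ is obtained from $\Sigma_G$ by replacing each free entry by a free $d\times d$ block and each zero by a zero block. It describes agents of dimension $d$ interacting along $G$.

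\begin{Definition}
A \emph{core} is a strongly connected graph, on $m\geq1$ vertices say, that has a Hamiltonian $k$-subgraph for $k=1$, $k=m-1$ and $k=m$.
\end{Definition}

A single sink is a core. Whether a graph is a core can be decided in polynomial time, since a Hamiltonian decomposition is a perfect matching between rows and columns.

\subsection{Necessary and sufficient conditions}

\begin{Theorem}[Criterion for stability]\label{th:iff}
Let $G$ be a graph on $n$ vertices and let $d\ge 3n$. Then $G[d]$ is stable if and only if every strongly connected component of $G$ is a core. The condition is necessary for every $d\ge1$. If $G$ is a core and $d\ge3n$, then $G[d]$ is spectrally arbitrary.
\end{Theorem}

The proof of necessity uses nothing beyond (Nec), applied to each component. Thus, for strongly connected $G$ and $d\ge3n$, the converse of (Nec) holds for $G[d]$. Sufficiency comes from the case $r=1$ of the next theorem, in which $G'-G''$ is the subgraph of $G'$ induced by the vertices outside $G''$.

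\begin{Theorem}[Nested sequences with long steps]\label{th:jump}
Let $G_1\subset G_2\subset\dots\subset G_r=G$ be strongly connected induced subgraphs of $G$. Assume that $G_1$ is a core with at most $L$ vertices, and that each $G_{k+1}-G_k$ is Hamiltonian and has at most $L$ vertices. Then $G[d]$ is spectrally arbitrary for every $d\ge3L$.
\end{Theorem}

As an illustration, consider the patterns
\[
\Sigma_G=\begin{bmatrix}*&*&0&0\\0&0&*&0\\0&0&0&*\\ *&0&0&0\end{bmatrix},
\qquad
\Sigma_{G'}=\begin{bmatrix}*&*&0&0\\0&0&*&0\\ *&0&0&*\\ *&0&0&0\end{bmatrix}.
\]
Neither graph has a Hamiltonian $2$-subgraph, so both are unstable. The first has no Hamiltonian $3$-subgraph either, and it stays unstable in every dimension. The second is a core, so $G'[d]$ is spectrally arbitrary for $d\ge12$. We will see in Section~\ref{sec:lower} that no blow-up of $G'$ satisfies (Suf).

For an example with many agents, start from a sink and repeatedly attach a new directed triangle by one incoming and one outgoing edge. By Theorem~\ref{th:jump}, dimension $9$ suffices for any number of triangles. More generally, we have the following.

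\begin{Corollary}\label{cor:circ}
Let $G$ be strongly connected, with no cycle longer than $c$, where $c\ge2$. If $G$ has a Hamiltonian decomposition containing a self-loop, then $G[d]$ is spectrally arbitrary for every $d\ge3c(c-1)$.
\end{Corollary}

Theorem~\ref{th:jump} also gives a sufficient condition for graphs that are not blow-ups. Its case $k=0$ is (Suf), and the graphs $G'[d]$ above show that it is strictly more general.

\begin{Corollary}\label{cor:scalar}
A graph $\Gamma$ on $N$ vertices is stable if it has Hamiltonian subgraphs $\Gamma_k\subset\Gamma_{k+1}\subset\dots\subset\Gamma_N$, where $\Gamma_j$ has $j$ vertices and $\Gamma_k$ is a disjoint union, possibly empty, of blow-ups to which Theorem~\ref{th:jump} applies.
\end{Corollary}

\section{Admissible pencils and their determinants}\label{sec:pencils}

Throughout this section we fix a graph $G=(V,E)$ and a core $G_1\subset G$, and $n$ denotes the number of vertices of $G_1$. We fix a sink $\ell$ of $G_1$ and a vertex $v$ of $G_1$ such that $G_1-v$ is Hamiltonian. The case $\ell=v$ is allowed. We write $\cP_k$ for the space of real polynomials in $s$ of degree at most $k$. The product of two linear spaces of functions is the span of the products of their elements.

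An \emph{admissible pencil} is a matrix with entries in $\cP_1$ whose rows and columns each carry a type in $V$, subject to the following rule. If $\alpha s+\beta$ stands in a row of type $i$ and a column of type $j$, then $\alpha=0$ unless $i=j$, and $\beta=0$ unless $(i,j)\in E$.

\begin{Lemma}\label{lem:pencil}
Let $M$ be an admissible pencil with $d$ rows and $d$ columns of every type. If $\det M=\pm f$ with $f$ monic of degree $d|V|$, then $f$ is the characteristic polynomial of a matrix in $\Sigma_{G[d]}$.
\end{Lemma}

\begin{proof}
After sorting rows and columns by type, $M=sD-C$ with $D$ block diagonal and $C\in\Sigma_{G[d]}$. Comparing leading coefficients gives $\det D=\pm1$. The matrix $D^{-1}C$ lies in $\Sigma_{G[d]}$ and has characteristic polynomial $f$.
\end{proof}

\subsection{Two rational functions attached to a core}

A property holds \emph{generically} if it holds outside a proper algebraic subset.

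\begin{Lemma}\label{lem:generic}
Let $H$ be a Hamiltonian graph. For generic $B\in\Sigma_H$:
\begin{enumerate}
\item the roots of $\det(sI-B)$ are simple and nonzero;
\item $\adj(sI-B)_{ij}\neq0$ if $i=j$ or there is a path from $i$ to $j$;
\item $\adj(sI-B)_{ij}$ is coprime to $\det(sI-B)$ if every vertex lies on a walk from $i$ to $j$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For 1 and 2 it is enough to give one example. A matrix supported on a Hamiltonian decomposition has characteristic polynomial $\prod_k(s^{l_k}-c_k)$, where the $l_k$ are the cycle lengths and the $c_k$ are arbitrary. This gives 1. For 2, take positive free entries and use $(sI-B)^{-1}=\sum_{k\geq0}B^ks^{-k-1}$.

For 3 we use the following case of Lin's theorem~\cite{Lin}: if $\Sigma_H$ contains a nonsingular matrix and every vertex has a path to $j$, then $(B,e_j)$ is generically controllable. By transposition, $(e_i^\top,B)$ is generically observable if every vertex can be reached from $i$. The transfer function $e_i^\top(sI-B)^{-1}e_j$ of a controllable and observable system has no cancellation.
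\end{proof}

For $A\in\Sigma_{G_1}$ put $p=\det(sI-A)$ and $\delta_{ij}=\adj(sI-A)_{ij}$. We fix $A$ such that:
\begin{itemize}
\item $a_{\ell\ell}\ne0$, $p(0)\ne0$, and every $\delta_{ij}$ is nonzero and coprime to $p$;
\item $\delta_{vv}$ has $n-1$ simple nonzero roots;
\item $p-s\delta_{\ell\ell}=-a_{\ell\ell}s^{n-1}+\cdots$ has $n-1$ simple roots.
\end{itemize}
The first two conditions are generic by Lemma~\ref{lem:generic}, applied to $G_1$ and $G_1-v$. To see that the third is generic, take $A$ supported on a Hamiltonian decomposition and the loop at $\ell$. Let $l$ be the length of the cycle of the decomposition through $\ell$. Then
\[
p-s\delta_{\ell\ell}=-(a_{\ell\ell}s^{l-1}+c)\prod_k(s^{l_k}-c_k),
\]
where the product runs over the other cycles and the constants are arbitrary, except that $c=0$ if $l=1$. The roots are simple for suitable constants.

Define $\phi=s\delta_{\ell\ell}/p$ and $\psi_1=s\delta_{vv}/p$. Both fractions are reduced, and
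\begin{equation}\label{eq:local}
\phi(0)=0,\qquad \phi=1+\frac{a_{\ell\ell}}{s}+O(s^{-2})\ \text{ at }\infty,\qquad
\psi_1=\kappa s+O(s^2)\ \text{ at }0,
\end{equation}
with $\kappa=\delta_{vv}(0)/p(0)\neq0$. So the sink provides a local coordinate at $\infty$, and the Hamiltonian $(n-1)$-subgraph provides one at $0$.

The next lemma shows that, on separated scales, the two functions generate all rational functions with the appropriate poles. Its proof is an explicit instance of the classical fact that the nodes of a rational curve impose independent conditions on adjoint curves.

\begin{Lemma}\label{lem:span}
Let $t>0$ be sufficiently large and put $\psi(s)=\psi_1(s/t)$. For all integers $a,b\ge\max(n-2,0)$,
\[
\spn\{s^e\phi^i\psi^j:\ e\in\{0,1\},\ 0\le i\le a,\ 0\le j\le b\}
=\frac{\cP_{n(a+b)+1}}{p(s)^a\,p(s/t)^b}.
\]
\end{Lemma}

\begin{proof}
The left side is contained in the right side. If $f_1,f_2$ are coprime of degree $n$ and $k\ge n-1$, then $f_1\cP_k+f_2\cP_k=\cP_{k+n}$, because the map $(h_1,h_2)\mapsto f_1h_1+f_2h_2$ has a kernel of dimension $k-n+1$. Hence equality for $(a,b)$ implies equality for $(a+1,b)$ and for $(a,b+1)$. For $n=1$ the case $a=b=0$ is trivial.

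It remains to treat $n\ge2$ and $a=b=n-2$. The right side then has dimension $2(n-1)^2$, which is the number of functions listed on the left. So we must show that
\begin{equation}\label{eq:rel}
F_0(\phi,\psi)+sF_1(\phi,\psi)=0
\end{equation}
forces $F_0=F_1=0$, when $F_0,F_1$ have degree at most $n-2$ in each variable.

Let $\alpha$ be a root of $p-s\delta_{\ell\ell}$ and $\beta$ a root of $\delta_{vv}$. Since $\beta\neq0$, the equations
\[
\phi(x)=\phi(y/\tau),\qquad \psi_1(y)=\psi_1(\tau x)
\]
are analytic in $(x,y,\tau)$ near $(\alpha,\beta,0)$. At $\tau=0$ they become $\phi(x)=1$ and $\psi_1(y)=0$, of which $\alpha$ and $\beta$ are simple roots. The implicit function theorem gives, for $\tau=1/t$ small, a complex solution $(x,y)$ tending to $(\alpha,\beta)$ as $t\to\infty$.

The pair $(\phi,\psi)$ takes the same finite value at the two distinct points $s=x$ and $s=ty$. Call this value $(\phi_{\alpha\beta},\psi_{\alpha\beta})$. By~\eqref{eq:rel}, both $F_0$ and $F_1$ vanish at it. Evaluating $\phi$ at $ty$ and $\psi$ at $x$, we obtain from~\eqref{eq:local}
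\[
\bigl(t(\phi_{\alpha\beta}-1),\ t\psi_{\alpha\beta}\bigr)\longrightarrow(a_{\ell\ell}/\beta,\ \kappa\alpha).
\]
Thus, after an affine change of each variable, the $(n-1)^2$ values converge to an $(n-1)\times(n-1)$ product grid. Polynomials of degree at most $n-2$ in each variable are determined by their values on such a grid. The interpolation determinant is therefore nonzero for all large $t$, and $F_0=F_1=0$.
\end{proof}

We now fix three scales $t_1=1$, $t_2$ and $t_3$, and write
\[
P_k=sI-t_kA,\qquad p_k=\det P_k,\qquad \delta^{(k)}_{ij}=\adj(P_k)_{ij},\qquad q_k=s\delta^{(k)}_{vv}.
\]
The roots of these polynomials are those for $k=1$ multiplied by $t_k$. By~\eqref{eq:local}, there is an open neighborhood $\Omega$ of $\infty$ in the Riemann sphere on which $\phi$ is finite, nonzero and injective. Choose $t_2$ so large that Lemma~\ref{lem:span} holds for $t=t_2$ and the nonzero roots of $\delta^{(2)}_{v\ell}$ lie in $\Omega$. Then choose $t_3$ so large that the nonzero roots of $\delta^{(3)}_{\ell v}$ lie in $\Omega$ and $q_2,q_3$ have no common nonzero root. From now on
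\[
\phi=s(P_1^{-1})_{\ell\ell},\qquad \psi=s(P_2^{-1})_{vv}=q_2/p_2.
\]

\subsection{Frames}

A \emph{frame} is a pair of admissible pencils $R,S$, together with a column vector $g$ and a row vector $w$ of rational functions, built as follows. Initially $R$ has no rows and one column, of type $\ell$; $S$ has no columns and one row, of type $v$; and $g=w=(1)$. The entries of $g$ carry the types of the columns of $R$, and those of $w$ carry the types of the rows of $S$.

We then repeatedly \emph{append} a block $T=sI-B$, where $B\in\Sigma_H$ for a subgraph $H$ of $G$, in one of two ways:
\begin{align}
R&\leftarrow\begin{bmatrix}R&0\\-\lambda e_hc^\top&T\end{bmatrix},
& g&\leftarrow\begin{bmatrix}g\\ \lambda(c^\top g)\,T^{-1}e_h\end{bmatrix},\label{eq:appR}\\
S&\leftarrow\begin{bmatrix}S&-\lambda c\,e_h^\top\\0&T\end{bmatrix},
& w&\leftarrow\begin{bmatrix}w&\lambda(wc)\,e_h^\top T^{-1}\end{bmatrix}.\label{eq:appS}
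\end{align}
Here $h$ is a vertex of $H$, $\lambda\in\{1,s\}$, and $c$ is a real vector such that the new pencil is admissible.

At every stage $Rg=0$ and $wS=0$, and the first entries of $g$ and $w$ equal $1$. Deleting the first column of $R$ leaves a square matrix whose determinant $\rho$ is the product of the determinants of the blocks appended to $R$. Deleting the first row of $S$ gives a determinant $\sigma$ in the same way. The \emph{size} of the frame is $N=n+\deg\rho+\deg\sigma$.

Let $U_i$ and $W_i$ be the real spans of the entries of type $i$ in $g$ and $w$, respectively, and set
\[
\cX=\{wXg: X\text{ admissible}\}=\sum_{i\in V}sW_iU_i+\sum_{(i,j)\in E}W_iU_j .
\]

\begin{Lemma}\label{lem:det}
For all $u\in U_\ell$, $y_1,y_2\in W_v$ and $\xi\in\cX$, the function
\begin{equation}\label{eq:family}
\rho\sigma\bigl[u\,(y_1p_3+y_2q_3)+\delta^{(3)}_{\ell v}\,\xi\bigr]
\end{equation}
is, up to sign, the determinant of an $N\times N$ admissible pencil. In particular it lies in $\cP_N$. The row types of this pencil, and also its column types, are those of the appended blocks together with one copy of $G_1$.
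\end{Lemma}

\begin{proof}
Let $Q$ be $P_3$ with row $v$ and column $\ell$ deleted. For admissible $X,X_1,X_2$, the pencil
\[
M=\begin{bmatrix}R&0&0\\X_1&Q&0\\X&X_2&S\end{bmatrix}
\]
has the stated types. Replace its first column by the first block column times $g$. Then replace the first row of the last block row by $w$ times that block row. Neither operation changes the determinant. Since $Rg=0$ and $wS=0$, expansion along the rows of $R$ and the columns of $S$ gives
\[
\det M=\pm\rho\sigma\det\begin{bmatrix}X_1g&Q\\wXg&wX_2\end{bmatrix}.
\]

Form $\widetilde P$ from $P_3$ as follows. Multiply row $v$ by $y_1$ and add $y_2se_v^\top$ to it. Then multiply column $\ell$ by $u$. Finally add $\xi$ to the entry $(v,\ell)$. Outside position $(v,\ell)$, column $\ell$ of $\widetilde P$ has the form $X_1g$ and row $v$ has the form $wX_2$, with $X_1,X_2$ admissible. The entry in position $(v,\ell)$ belongs to $\cX$. So the last matrix displayed can be made equal to $\widetilde P$, up to the order of rows and columns. By multilinearity, $\det\widetilde P$ is the bracket in~\eqref{eq:family}.
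\end{proof}

We call a frame \emph{complete} if every polynomial in $\cP_N$ has the form~\eqref{eq:family}.

\subsection{A complete frame for the core}

Let
\[
\Delta=s\,\delta^{(2)}_{v\ell}\,\delta^{(3)}_{\ell v}\in\cP_{2n-1},
\]
and let $m$ be the multiplicity of $0$ as a root of $\Delta$. Thus $1\le m\le 2n-1$.

Starting from the initial frame, append $a$ copies of $P_1$ to $R$, each with $h=\ell$, $\lambda=s$, and $c$ selecting the most recent column of type $\ell$. Append $b$ copies of $P_2$ to $S$, each with $h=v$, $\lambda=s$, and $c$ selecting the most recent row of type $v$. Then $\rho=p_1^a$, $\sigma=p_2^b$ and $N=n(a+b+1)$. The $k$th appended blocks of $g$ and $w$ are
\begin{equation}\label{eq:blocks}
s\phi^{k-1}P_1^{-1}e_\ell\qquad\text{and}\qquad s\psi^{k-1}e_v^\top P_2^{-1}.
\end{equation}
In particular $U_\ell=\spn\{1,\phi,\dots,\phi^a\}$ and $W_v=\spn\{1,\psi,\dots,\psi^b\}$.

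\begin{Proposition}\label{prop:core}
This frame is complete if $a\ge\max(n,2n-1-m)$ and $b\ge\max(n,m)$.
\end{Proposition}

\begin{proof}
We first show that the term in $\xi$ supplies all multiples of $\Delta$ of suitable degree, and then that the other term supplies all remainders.

\emph{Multiples of $\Delta$.} Since $\ell$ is a sink, $\cX$ contains $\cP_1W_\ell U_\ell$. By~\eqref{eq:blocks}, $W_\ell$ contains $s\delta^{(2)}_{v\ell}\psi^j/p_2$ for $0\le j\le b-1$. Lemma~\ref{lem:span}, applied to $(a,b-1)$, gives
\[
\rho\sigma\,\delta^{(3)}_{\ell v}\cX\ \supset\ \Delta\,\cP_{N-2n+1}.
\]
Put $\cU=p_1^aU_\ell\subset\cP_{na}$ and $\cJ=p_2^b(p_3W_v+q_3W_v)\subset\cP_{n(b+1)}$. It now suffices to prove that the bilinear map
\[
\mu:\cU\times\cJ\longrightarrow\cP_N/\Delta\cP_{N-2n+1},\qquad (K,J)\longmapsto KJ,
\]
is onto. Its target has dimension $2n-1$.

We regard a nonzero $f\in\cP_k$ as having a zero of order $k-\deg f$ at $\infty$. Then $\Delta\in\cP_{2n-1}$ has $2n-1$ zeros on the sphere: the origin $m$ times, and a multiset $Z\subset\Omega$ of $2n-1-m$ points. An element of $\cP_N$ lies in $\Delta\cP_{N-2n+1}$ if and only if it vanishes at all these zeros with at least the same multiplicities.

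\emph{A zero of $\mu$.} The polynomial $F_*(x)=\prod_{z\in Z}(x-\phi(z))$ is real and has degree at most $a$. Hence $K_*=p_1^aF_*(\phi)$ belongs to $\cU$. It vanishes on $Z$ with the required multiplicities. Also $K_*(0)\ne0$, because $\phi(0)=0$ while $\phi$ has no zero in $\Omega$.

The element $J_j=p_3p_2^{b-j}q_2^j$ of $\cJ$ vanishes to order exactly $j$ at $0$, for $0\le j\le b$. As $b\ge m$, the space $\cJ$ contains every residue modulo $s^m$. Let $\cJ_0$ be the subspace of $\cJ$ of elements divisible by $s^m$. We claim that for each $z\in Z$ some element of $\cJ_0$ does not vanish at $z$.
\begin{itemize}
\item If $z=\infty$, take $p_3q_2^b$, which has degree $n(b+1)$.
\item If $z$ is finite and $q_2(z)\ne0$, take $p_3q_2^b$ or $q_3q_2^b$. One of them works because $p_3$ and $q_3$ are coprime.
\item If $z$ is finite and $q_2(z)=0$, then $q_3(z)p_2(z)\ne0$. Since $q_3p_2^b$ vanishes at $0$, subtracting from it a suitable combination of $J_1,\dots,J_b$ gives an element of $\cJ_0$. This does not change its value at $z$.
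\end{itemize}
A real vector space is not a finite union of proper subspaces, so some $J_*\in\cJ_0$ has no zero in $Z$. By construction $\mu(K_*,J_*)=0$.

\emph{The derivative.} The derivative of $\mu$ at $(K_*,J_*)$ is $(K,J)\mapsto KJ_*+K_*J$. Take $K=p_1^aF(\phi)$ with $\deg F<2n-1-m$. If $KJ_*$ is zero in the quotient, then $F(\phi)$ vanishes on $Z$ with multiplicities, since $p_1$ and $J_*$ have no zero there. The function $\phi$ is injective on $\Omega$, hence a local coordinate at each point of $\Omega$. So $F_*$ divides $F$, and $F=0$.

The classes $KJ_*$ therefore fill the subspace of classes divisible by $s^m$, which has dimension $2n-1-m$. The terms $K_*J$ give every residue modulo $s^m$, because $K_*(0)\ne0$. Hence the derivative is onto, and the image of $\mu$ contains a neighborhood of $0$. This image is closed under scalar multiplication, so $\mu$ is onto.
\end{proof}

\section{Stable and unstable blow-ups}\label{sec:proofs}

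We now extend the frame of Proposition~\ref{prop:core} along a nested sequence. The dimension stays bounded because the following property passes from old vertices to new ones. A frame is \emph{rich at the vertex $i$} if $U_i$ contains $L$ nonzero functions whose orders at $\infty$ are consecutive integers, and $W_i$ contains $L$ nonzero functions whose orders at $0$ are consecutive integers. Appending blocks only enlarges $U_i$ and $W_i$, so it preserves richness.

\begin{Lemma}\label{lem:ear}
Consider a complete frame that is rich at $i$ and $j$. Let $H$ be a Hamiltonian subgraph of $G$ with at most $L$ vertices. Suppose that $H$ has vertices $x,x'$ such that $(i,x),(x',j)\in E$ and every vertex of $H$ lies on a walk in $H$ from $x$ to $x'$. Then, for every $d\ge2L$, one can append $d$ blocks indexed by $H$ so that the resulting frame is complete and is rich at every vertex of $H$.
\end{Lemma}

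\begin{proof}
Fix $B\in\Sigma_H$ as in Lemma~\ref{lem:generic}, with eigenvalues $\nu_1,\dots,\nu_k$, where $k\le L$. For $t>0$ put $T=sI-tB$ and $\chi=\det T$.

Let $u\in U_j$ be nonzero. Using the edge $(x',j)$, append $T$ to $R$ by~\eqref{eq:appR}, with $h=x'$, $\lambda=1$ and $c^\top g=u$. We claim that the new frame is complete if $t$ is small enough. Below, $\rho,\sigma,N$ and $W_i$ refer to the old frame.

The new entry of $g$ of type $x$ is $u\adj(T)_{xx'}/\chi$, and $\rho$ is multiplied by $\chi$. Since $(i,x)\in E$ and the old frame is complete, the polynomials~\eqref{eq:family} of the new frame include
\begin{equation}\label{eq:new}
\chi\,\cP_N+\theta\,\adj(T)_{xx'}\,W_i,\qquad\text{where }\ \theta=\rho\sigma\,\delta^{(3)}_{\ell v}\,u.
\end{equation}
Both summands lie in $\cP_{N+k}$, by Lemma~\ref{lem:det}.

The rational function $\theta$ is nonzero and does not depend on $t$. For small $t$ it is therefore finite and nonzero at the roots $t\nu_1,\dots,t\nu_k$ of $\chi$. By Lemma~\ref{lem:generic}, $\adj(T)_{xx'}$ is nonzero at these roots too. Take $k$ functions in $W_i$ with consecutive orders at $0$. After rescaling rows and columns, the matrix of their values at the roots tends, as $t\to0$, to the Vandermonde matrix of $\nu_1,\dots,\nu_k$. So it is nonsingular for small $t$.

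Given $f\in\cP_{N+k}$, some complex combination $y$ of these functions thus makes $f-\theta\adj(T)_{xx'}y$ vanish at the roots of $\chi$. The roots are simple, so this polynomial is divisible by $\chi$. Taking real parts of the coefficients, we may assume $y\in W_i$. Hence $f$ belongs to~\eqref{eq:new}, which proves the claim.

Likewise, given a nonzero $y\in W_i$, use the edge $(i,x)$ to append $T$ to $S$ by~\eqref{eq:appS}, with $h=x$, $\lambda=1$ and $wc=y$. The new entry of $w$ of type $x'$ is $y\adj(T)_{xx'}/\chi$. The edge $(x',j)$ gives~\eqref{eq:new} with $y$ in place of $u$ and $U_j$ in place of $W_i$. The same argument, now with $t\to\infty$ and orders at $\infty$, shows that the new frame is complete for large $t$.

Now append $L$ blocks to $R$, one after another, using functions $u_1,\dots,u_L\in U_j$ with consecutive orders at $\infty$ and choosing a suitable $t$ each time. For a vertex $z$ of $H$, the new entries of $g$ of type $z$ are the $u_l$ multiplied by functions of the form $((sI-tB)^{-1})_{zx'}$. These functions are nonzero by Lemma~\ref{lem:generic}, and their order at $\infty$ does not depend on $t$. So $U_z$ contains $L$ functions with consecutive orders at $\infty$.

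Next append $L$ blocks to $S$, using functions in $W_i$ with consecutive orders at $0$. The multipliers $((sI-tB)^{-1})_{xz}$ are nonzero, and their order at $0$ does not depend on $t$. So the frame is now rich at $z$. Finally append the remaining $d-2L$ blocks to $R$, with any nonzero $u\in U_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jump}]
We first refine the sequence. Fix a Hamiltonian decomposition of $G_{k+1}-G_k$. In $G_{k+1}$, contract $G_k$ and each cycle of this decomposition to a single vertex. The resulting graph is strongly connected, so it has a cycle of length at least two through the vertex $G_k$. Let $H$ be the subgraph of $G$ induced by the cycles of the decomposition that this cycle visits.

Then $H$ is Hamiltonian. There are edges $(i,x)$ and $(x',j)$, with $i,j$ in $G_k$, such that every vertex of $H$ lies on a walk in $H$ from $x$ to $x'$. The subgraph induced by $G_k$ and $H$ is strongly connected, and the rest of $G_{k+1}$ is Hamiltonian. Inserting this subgraph in the sequence and repeating, we may assume that every $G_{k+1}-G_k$ has the form of $H$.

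Let $n\le L$ be the number of vertices of $G_1$, and let $m$ be as in Proposition~\ref{prop:core}. Since $1\le m\le2n-1$,
\[
\max(L,2n-1-m)+\max(L,m)\le3L-1\le d-1.
\]
So we can choose $a\ge\max(L,2n-1-m)$ and $b\ge\max(L,m)$ with $a+b+1=d$. The frame of Proposition~\ref{prop:core} is then complete. For each vertex $i$ of $G_1$ and $0\le l<L$, formula~\eqref{eq:blocks} gives
\[
s(\phi-1)^l(P_1^{-1})_{i\ell}\in U_i,\qquad s\psi^l(P_2^{-1})_{vi}\in W_i.
\]
By~\eqref{eq:local}, the frame is rich at $i$.

Apply Lemma~\ref{lem:ear} to $G_2-G_1,\dots,G_r-G_{r-1}$ in turn. We obtain a complete frame for which the pencils of Lemma~\ref{lem:det} have $d$ rows and $d$ columns of every type. By Lemma~\ref{lem:pencil}, $G[d]$ is spectrally arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
In a suitable order of the vertices, the matrices of $\Sigma_{G[d]}$ are block triangular, with one diagonal block in $\Sigma_{H[d]}$ for each strongly connected component $H$ of $G$. So $G[d]$ is stable if and only if every $H[d]$ is stable. If $H$ is a core and $d\ge3n$, then $H[d]$ is spectrally arbitrary by Theorem~\ref{th:jump} with $r=1$ and $L=n$. This proves sufficiency and the last assertion.

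Conversely, let $d\ge1$, and let $H$ be a component with $m$ vertices such that $H[d]$ is stable. By (Nec), $H[d]$ has Hamiltonian subgraphs with $1$, $md-1$ and $md$ vertices. The first gives a sink of $H$.

Given a Hamiltonian decomposition of $H[d]$, let $C_{ij}$ count its edges from type $i$ to type $j$. The nonnegative integer matrix $C$ is supported on the edges of $H$, and all its row and column sums equal $d$. By K\"onig's theorem, it is a sum of $d$ permutation matrices. Any one of them is a Hamiltonian decomposition of $H$.

Now form $C$ from a decomposition of the subgraph with $md-1$ vertices, and let $v$ be the type of the missing vertex. Then $C+e_ve_v^\top$ is a sum of $d$ permutation matrices, and at least one of them fixes $v$. Its restriction to the other vertices is a Hamiltonian decomposition of $H-v$. Hence $H$ is a core.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circ}]
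Let $G_1$ be a self-loop of the decomposition. Suppose that $G_k\ne G$ is strongly connected and induced by some cycles of the decomposition. An edge leaving $G_k$ lies on a cycle of $G$, and that cycle has at most $c-1$ vertices outside $G_k$. Obtain $G_{k+1}$ by adding the cycles of the decomposition through these vertices. It is strongly connected and has at most $c(c-1)$ new vertices. Theorem~\ref{th:jump} applies with $L=c(c-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
The graph $\Gamma_k$ is empty or stable, and we continue by the argument of~\cite{FF}. Suppose that $\Gamma_j$ is empty or stable. Nonsingular matrices are dense in $\Sigma_{\Gamma_{j+1}}$, so one of them has a Hurwitz principal submatrix on the vertices of $\Gamma_j$. Multiply its remaining row by a small $\varepsilon\ne0$. Then $j$ eigenvalues stay in the open left half-plane, and the last one is real and close to $0$. The determinant is a nonzero multiple of $\varepsilon$, so this eigenvalue is negative for one sign of $\varepsilon$.
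\end{proof}

\section{The least dimension}\label{sec:lower}

Let $d_0(n)$ be the least positive integer such that $G[d]$ is stable for every core $G$ on $n$ vertices and every $d\ge d_0(n)$. We show that $d_0(n)$ grows linearly. Linear growth is needed even among cores that have Hamiltonian subgraphs of every size.

\begin{Theorem}\label{th:lower}
\begin{enumerate}
\item For every $n\ge4$ there is a core $G$ on $n$ vertices such that $G[d]$ is unstable for $d\le n-3$, and no blow-up of $G$ satisfies the hypothesis of {\rm(Suf)}. Consequently
\[
n-2\le d_0(n)\le3n.
\]
\item For every odd $n\ge5$ there is a core $G$ on $n$ vertices, with a Hamiltonian $k$-subgraph for every $k=1,\dots,n$, such that $G[d]$ is unstable for $d\le(n-3)/2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\textbf{1.} Let $G$ consist of the cycle $(1\,2\cdots n)$, a self-loop at $1$, and the edge $(n-1,1)$. It has cycles of lengths $1$, $n-1$ and $n$, so it is a core. For $n=4$ it is the graph $G'$ of Section~\ref{sec:prelim}.

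Suppose that a Hamiltonian subgraph of $G[d]$ has $x_i$ vertices of type $i$. Counting the edges of a decomposition that enter and leave each type gives
\[
x_1\ge x_2=x_3=\dots=x_{n-1}\ge x_n.
\]
The subgraph has at most $d$ vertices if $x_2=0$, and at least $n-1$ otherwise. For $d\le n-3$ there is thus no Hamiltonian $(n-2)$-subgraph, and $G[d]$ is unstable by (Nec).

Since $x_2=x_3$, two Hamiltonian subgraphs that differ by one vertex have the same value of $x_2$. A sequence as in (Suf) would have to go from $x_2=0$ to $x_2=d$, so none exists. The upper bound on $d_0(n)$ is Theorem~\ref{th:iff}.

\textbf{2.} We force a Hurwitz determinant to vanish, as happens in the four-vertex example of~\cite{Cav} and~\cite[Proposition 2]{PRP}. Let $G$ consist of the cycle $(1\,2\cdots n)$, a self-loop at $1$, and the edges $(3,2),(5,4),\dots,(n,n-1)$. The self-loop and the $2$-cycles are disjoint, and they give Hamiltonian subgraphs of every size.

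A closed walk of length less than $n$ stays on the self-loop or on one $2$-cycle. Hence, if $A\in\Sigma_{G[d]}$ and $X$ is its diagonal block of type $1$, then $\tr A^k=\tr X^k$ for all odd $k<n$. Write
\[
f(z)=\det(I-zA)=\sum_kf_kz^k,\qquad h(z)=\det(I+zX)=\sum_{k=0}^dh_kz^k,
\]
with $f_k=0$ for $k<0$. The series
\[
\log(fh)=-\sum_{k\ge1}\bigl(\tr A^k+(-1)^k\tr X^k\bigr)\frac{z^k}{k}
\]
has no odd term of degree less than $n$, and so neither has $fh$. If $d\le(n-3)/2$, then $2d+1<n$, and therefore
\[
\sum_{j=1}^{d+1}f_{2i-j}\,h_{j-1}=0,\qquad i=1,\dots,d+1.
\]
As $h_0=1$, the determinant $\det(f_{2i-j})_{i,j=1}^{d+1}$ vanishes. This is the Hurwitz determinant of order $d+1\le nd$ of the characteristic polynomial of $A$. By the Routh--Hurwitz criterion it would be positive if $A$ were Hurwitz. So $G[d]$ is unstable.
\end{proof}

The graph in part 2 is obtained from a sink by adding one $2$-cycle at a time, yet the dimension it needs is unbounded. So strong connectivity of the intermediate graphs cannot be dropped from Theorem~\ref{th:jump}. Nor is it enough for the $G_k$, rather than their differences, to be Hamiltonian. A triangle with one self-loop is reached from its sink in one step, and by Theorem~\ref{th:iff} all its blow-ups are unstable.

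\end{document}
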